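# Cleaning Tuple Probabilities: How Many Tuples Must Stay Uncertain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuple probabilities learned from labeled query answers are rarely unique, and every tuple that receives probability 0 or 1 can be removed from the uncertain part of a probabilistic database (PDB). We ask how many tuples must stay uncertain if the probabilities of $k$ query answers are to be kept. If they must be kept exactly, one answer needs at most one uncertain tuple, but two answers may need all $N$ tuples. If each may move by $\varepsilon$, the worst-case number is $\Theta(k(\log N)^{2d}/\varepsilon)$, where $d$ is the nesting depth of negation in the deduction rules. For unions of conjunctive queries it is thus $\Theta(k/\varepsilon)$, whatever the size of the database. A randomized polynomial-time algorithm attains the upper bound, even when the answer probabilities are #P-hard to compute. The lower bound holds for $4\le k\le N^c$ and $N^{-c}\le\varepsilon\le c$, with $c>0$ a constant, even if only the mean squared error is controlled.

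## 1. Introduction

Exact query evaluation in a PDB is #P-hard already for simple joins [5, 17]. Its cost comes from the uncertain tuples, since a database with $m$ of them has only $2^m$ possible worlds. Dylla and Theobald [7] studied how to learn tuple probabilities from query answers labeled with probabilities. They also proposed *cleaning* the result: tuples with learned probability 0 are deleted, and tuples with learned probability 1 become deterministic. They did not ask how much of a database can be cleaned in this way.

**Problem Setting.** We are given tuple probabilities, for instance the output of a learner, and $k$ query answers. We look for new tuple probabilities that give these answers almost the same marginals and leave as few tuples uncertain as possible.

**Related Techniques.** If marginals were linear in the tuple probabilities, a basic solution of a linear program would leave at most $k$ tuples uncertain, with no error. Marginals are only multilinear, and the following running example shows that this matters.

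**Example 1.** A fact counts as *reported* if some Web page mentions it, and as *confirmed* if two pages do:

$$
\begin{aligned}
\mathit{Reported}(F)&\leftarrow \mathit{Mention}(F,I)\\
\mathit{Confirmed}(F)&\leftarrow \mathit{Mention}(F,I)\land \mathit{Mention}(F,J)\land I\ne J
\end{aligned}
$$

Suppose a fact has $10^6$ candidate mentions, each of probability $10^{-6}$. We can delete most of them and raise the probabilities of the rest.

| Mentions kept | Probability of each | Reported | Confirmed |
|---|---|---|---|
| $10^6$ | $10^{-6}$ | 0.632 | 0.264 |
| 100 | 0.00995 | 0.632 | 0.262 |
| 10 | 0.0952 | 0.632 | 0.245 |
| 1 | 0.632 | 0.632 | 0 |

With $m$ mentions kept, the error is about $0.18/m$. ◇

**Contributions.**

- We define the cleaning problem and show that exact cleaning can be impossible with just two answers (Section 4).
- We prove a rounding theorem for arbitrary, overlapping formulas whose influences are bounded by a parameter $b$. It keeps all $k$ marginals within $\varepsilon$, leaves $O(kb^2/\varepsilon)$ uncertain tuples, and comes with a polynomial-time algorithm. For rules of negation depth $d$ it gives $O(k(\log N)^{2d}/\varepsilon)$ (Sections 5 and 6).
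- For negation-free rules, we derive near-optimal solutions of the learning problem whose support size is independent of $N$. For a fixed number of labels this yields an approximation scheme for the global optimum (Section 7).
- We prove a lower bound that matches in $k$, $\varepsilon$ and $N$ simultaneously, for every $d$ (Section 8).

## 2. Related Work

**Learning and Simplifying PDBs.** Least-squares learning of tuple probabilities is studied in [9] and [7]. Neither work bounds the number of uncertain tuples in a solution. Closest to our goal is the work of Parchas et al. [14, 15], who make an uncertain graph deterministic or sparse by changing its edge probabilities. They preserve expected degrees and cut sizes, which are linear, and assess other queries experimentally. Approximate lineage [16] shrinks each formula separately and leaves the tuple probabilities alone. We know of no earlier nontrivial bound for our problem, even for conjunctive queries.

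**Rounding.** Our basic step is the vertex argument familiar from Beck and Fiala [2]. For sums of independent bits, as in Example 1, Daskalakis and Papadimitriou [6] round by Poisson approximation. Friedgut's junta theorem [8] also isolates few relevant variables, but its bound is exponential in the total influence and degrades for probabilities near 0 or 1. Steps scaled by the distance to $\{0,1\}$, analyzed through random restrictions, come from polarizing random walks [3], where second-order terms are known to govern the error [4]. To avoid a union bound over the $k$ answers, we adapt the deletion method of Rödl and Ruciński, as developed in [11].

**Lineage and Circuits.** Our upper bound uses Tal's Fourier tail bound [18], which builds on work of Håstad [10]. Our hard instances use probability amplification in the style of [19, 13, 1] and a version of Newman's sampling argument [12].

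## 3. Probabilistic Databases

**Possible Worlds.** A tuple-independent PDB $(\mathcal T,p)$ consists of $N\ge2$ base tuples and a map $p:\mathcal T\to[0,1]$. A random world $x\sim p$ contains each tuple $t$ independently with probability $p(t)$. A tuple is *uncertain* if $0<p(t)<1$, and *certain* otherwise. Inputs to algorithms are rational.

**Deduction Rules.** As in [7], a *program* is a finite set of safe, non-recursive Datalog rules, whose bodies may contain negated literals and comparisons. The program is fixed, and hidden constants may depend on it.

**Definition 1.** Extensional relations have *negation depth* 0. The negation depth of an intensional relation is the largest depth of a relation in the bodies of its rules, where a negated intensional relation counts as its depth plus one. The depth of a program is the largest depth of its relations.

Unions of conjunctive queries have depth 0, even with comparisons and negated base relations.

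**Lineage.** The lineage $\phi$ of an answer is the Boolean function that tells in which worlds the answer is derived. We identify it with a multilinear polynomial $f$, so that $f(p)=P_p(\phi)$ is the marginal probability of the answer.

## 4. Cleaning Problem

**Definition 2.** An instance consists of a PDB $(\mathcal T,p)$, a set $\mathcal T_l\subseteq\mathcal T$ of tuples whose probabilities may change, and lineage formulas $\phi_1,\dots,\phi_k$. An *$\varepsilon$-cleaning* is a map $q:\mathcal T\to[0,1]$ that agrees with $p$ outside $\mathcal T_l$ and satisfies

$$|P_q(\phi_j)-P_p(\phi_j)|\le\varepsilon\qquad\text{for } j=1,\dots,k.$$

Its *size* is the number of tuples of $\mathcal T_l$ that are uncertain under $q$.

If $\phi_j$ carries the label $l_j$, the objective of [7] is $\mathit{MSE}(p)=\frac1k\sum_j(P_p(\phi_j)-l_j)^2$. By the triangle inequality, an $\varepsilon$-cleaning raises $\sqrt{\mathit{MSE}}$ by at most $\varepsilon$, whether or not the labels are consistent. We first settle the case $\varepsilon=0$.

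**Lemma 1.** *Every instance with $k=1$ has a 0-cleaning of size at most 1. For the two answers of Example 1, with $n\ge2$ mentions of probability $1/n$, the only 0-cleaning is $p$ itself.*

*Proof.* The value $P_p(\phi_1)$ is an average of the values at the vertices of the cube $[0,1]^{\mathcal T_l}$. Join a vertex of smallest value to one of largest value by a path of cube edges. Some point of this path has value $P_p(\phi_1)$, and it has at most one fractional coordinate.

The two answers of Example 1 determine the probabilities $P_0$ and $P_1$ of having no mention and exactly one mention. If $P_0>0$, put $y_t=-\ln(1-q(t))$. Then

$$\sum_t y_t=-\ln P_0,\qquad \sum_t(e^{y_t}-1)=P_1/P_0.\tag{1}$$

By strict convexity, the constant vector is the unique minimizer of the second sum when the first is fixed. Since $p$ is constant, $q=p$. ∎

Thus a consistent instance with fewer labels than tuples can have a unique solution, contrary to Case 1 of Theorem 1 in [7]. Allowing a small error changes the picture completely.

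**Theorem 1.** *Let $d\ge0$.*

1. *Fix a program of negation depth $d$. For $0<\varepsilon\le1$, every instance formed by $k$ of its answers has an $\varepsilon$-cleaning of size $O(k(\log N)^{2d}/\varepsilon)$. A randomized polynomial-time algorithm finds one with probability at least $2/3$.*
2. *There are a program of negation depth $d$ and a constant $c>0$ with the following property. For all large $N$, all $4\le k\le N^c$ and all $N^{-c}\le\varepsilon\le c$, there is an instance with $N$ tuples and $k$ answers, whose tuples outside $\mathcal T_l$ are certain, such that every $q$ that agrees with $p$ outside $\mathcal T_l$ and satisfies*
$$\frac1k\sum_j\big(P_q(\phi_j)-P_p(\phi_j)\big)^2\le\varepsilon^2\tag{2}$$
*has at least $c\,k(\log N)^{2d}/\varepsilon$ uncertain tuples.*

Every $\varepsilon$-cleaning satisfies (2), so the two bounds match. Part 1 is proved in Sections 5 and 6, and Part 2 in Section 8.

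## 5. Solving the Cleaning Problem

Suppose $n$ tuples are still uncertain. We will find $3k$ of them on which all $k$ marginals are linear up to an error of order $(kb/n)^2$. Linear rounding then makes $k$ of them certain. Because the error is quadratic in $1/n$, its sum over all rounds does not grow with the initial number of uncertain tuples.

**Derivatives.** Let $\partial_tf=f_{[t\to1]}-f_{[t\to0]}$, and let $\partial_T$ be the composition of the $\partial_t$ for $t\in T$. Given $q$, put

$$V_t=q(t)(1-q(t)),\qquad r_t=\min\{q(t),1-q(t)\},$$

so that $V_t\le r_t\le2V_t$. We use the influences of sets from [18], extended to arbitrary tuple probabilities.

**Definition 3.** The *influence* of $T\subseteq\mathcal T$ on $f$ at $q$ is

$$I_q(T)=\prod_{t\in T}V_t\cdot\mathbb E_{x\sim q}\big[(\partial_Tf(x))^2\big].$$

For $b\ge1$, the formula $f$ is *$b$-bounded* if $\sum_{|T|=\ell}I_q(T)\le b^\ell$ for all $q$ and all $\ell\ge1$.

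To bound influences we need the following result, where $\hat f$ denotes Fourier coefficients under the uniform distribution.

**Proposition 1** (Tal [18]). *For every $D\ge2$ there is a constant $K\ge1$ such that the following holds. If $f$ is computed by an AND/OR circuit over literals with depth $D$, size at most $M\ge2$ and bottom fan-in at most $w$, then for all $s\ge0$,*

$$\sum_{|U|\ge s}\hat f(U)^2\le Ke^{-s/\beta},\qquad\text{where }\beta=Kw(\log_2 M)^{D-2}.$$

**Lemma 2.** *The lineage formulas of a program of negation depth $d$ are $b$-bounded with $b=O((\log N)^d)$.*

*Proof.* Unfold all positive intensional literals. The lineage becomes a disjunction of $N^{O(1)}$ conjunctions with $O(1)$ conjuncts each. A conjunct is a literal over a base tuple or, if $d\ge1$, a negated lineage of depth at most $d-1$.

For $d=0$ this is a DNF of constant width. For $d\ge1$, by induction, each negated lineage has a circuit of depth $d+1$ with an AND on top, which merges with the surrounding conjunction. Hence $f$ has a circuit with an OR on top, depth $d+2$, size $N^{O(1)}$ and constant bottom fan-in. Proposition 1 applies to $f$ and all its restrictions, with $\beta=O((\log N)^d)$.

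Under the uniform distribution, $I(T)=\sum_{U\supseteq T}\hat f(U)^2$. Therefore

$$\sum_{|T|=\ell}I(T)\le\sum_U\frac{|U|^\ell}{\ell!}\hat f(U)^2\le\int_0^\infty\frac{s^{\ell-1}}{(\ell-1)!}Ke^{-s/\beta}\,ds=K\beta^\ell .$$

For general $q$, leave each tuple $t$ free with probability $2r_t$, and otherwise fix it to the value in $\{0,1\}$ nearest to $q(t)$. Filling in the free tuples uniformly produces $x\sim q$. So the expected uniform influence of $T$ on the restricted function is

$$\prod_{t\in T}\frac{2r_t}{4}\cdot\mathbb E_{x\sim q}\big[(\partial_Tf(x))^2\big]\ge2^{-|T|}I_q(T).$$

Summing over $|T|=\ell$ shows that $b=2K\beta$ works. ∎

**Rounding Step.** Fix $q$ and put $\omega(T)=2^{|T|}I_q(T)$. The *nonlinearity* of $f$ on a set $A$ of tuples is

$$W(A)=\sum_{T\subseteq A,\ |T|\ge2}\omega(T).$$

It is monotone in $A$. We write $W_j$ for the nonlinearity of $f_j$.

**Lemma 3.** *Let $A$ be a set of at least $3k$ uncertain tuples with $W_j(A)\le4\lambda$ for all $j$. Suppose we are given numbers $\gamma_{jt}$ within $\lambda/N$ of $r_t\,\partial_tf_j(q)$. Then we can change $q$ on $A$, in polynomial time, so that at least $k$ tuples become certain and every $f_j(q)$ moves by at most $5\lambda$.*

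*Proof.* Compute a vertex $v$ of the nonempty polytope

$$\Big\{v\in[-1,1]^A:\ \sum_t\gamma_{jt}v_t=0\text{ for } j=1,\dots,k\Big\}.$$

At least $|A|-k\ge2k$ of its entries are $\pm1$. Consider the two updates $q(t)+r_tv_t$ and $q(t)-r_tv_t$. Both stay in $[0,1]$, and each tuple with $|v_t|=1$ becomes certain under at least one of them. We take an update that makes at least $k$ tuples certain.

Expand $f_j$ around $q$. The linear term is at most $\lambda$ in absolute value. Since $\partial_Tf_j$ takes integer values on worlds,

$$|\partial_Tf_j(q)|=\big|\mathbb E\,\partial_Tf_j(x)\big|\le\mathbb E\big[(\partial_Tf_j(x))^2\big].$$

Together with $r_t\le2V_t$, this bounds the term of $T$ by $\omega(T)$. The terms with $|T|\ge2$ thus contribute at most $W_j(A)\le4\lambda$. ∎

**Finding Almost Linear Sets.** A random set has small nonlinearity for each formula in expectation, but possibly not for all $k$ formulas at once. The next lemma shows that a formula can be repaired by discarding a constant number of tuples on average.

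**Lemma 4.** *Let $f$ be $b$-bounded, $0<\pi\le1/(8b)$ and $\lambda=32\pi^2b^2$. Let $S$ contain each tuple of a set $U$ independently with probability $\pi$. Let $R$ be the least number of tuples whose removal from $S$ leaves nonlinearity at most $\lambda$. Then $\mathbb E\,W(S)\le\lambda/4$, and $\Pr[R\ge s]\le2^{-s}$ for all integers $s\ge1$.*

*Proof.* We have

$$\sum_{|T|\ge2}(2\pi)^{|T|}\omega(T)\le\sum_{\ell\ge2}(4\pi b)^\ell\le\lambda,\tag{3}$$

which gives the first claim.

Build a tree whose nodes are sequences $(T_1,\dots,T_i)$ of pairwise disjoint subsets of $U$, each of size at least 2. The root is the empty sequence. A sequence of total size at least $s$ is *complete* and has no children. The children of any other sequence are its extensions by one set. Let $Z$ be the sum of $\prod_i(\omega(T_i)/\lambda)$ over the complete sequences that lie inside $S$.

Suppose $R\ge s$. An incomplete sequence inside $S$ uses fewer than $s$ tuples, so the rest of $S$ has nonlinearity above $\lambda$. The factors $\omega(T)/\lambda$ of its extensions inside $S$ therefore sum to more than 1. Induction from the leaves gives $Z\ge1$.

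On the other hand, by disjointness,

$$\mathbb E Z=\sum_{\text{complete}}\prod_i\frac{\pi^{|T_i|}\omega(T_i)}\lambda\le2^{-s}\sum_{\text{complete}}\prod_i\frac{(2\pi)^{|T_i|}\omega(T_i)}\lambda\le2^{-s}.$$

The last step holds because, by (3), the factors of the children of any node sum to at most 1. Markov's inequality finishes the proof. ∎

## 6. Cleaning Algorithm

**Pruning.** We replace the optimal removal of Lemma 4 by a greedy one. The procedure $\mathit{Prune}(f,S)$ uses estimates $\tilde W$ of $W$. It starts with $A=S$. While $\tilde W(A)>3\lambda$, it removes a tuple $t$ that minimizes $\tilde W(A\setminus\{t\})$.

**Lemma 5.** *In the setting of Lemma 4, suppose all estimates have error at most $\lambda/(4N)$. Then Prune returns a set $A$ with $W(A)\le4\lambda$, and it removes at most 3 tuples in expectation.*

*Proof.* The first claim follows from the stopping rule.

Whenever a tuple is removed, $W(A)>2\lambda$. Removing the $R$ tuples of Lemma 4 would bring $W(A)$ down to at most $\lambda$. So one of them alone lowers it by at least $W(A)/(2R)$. The chosen tuple does worse by at most $\lambda/(2N)\le W(A)/(4R)$. Each removal thus multiplies $W(A)$ by at most $1-1/(4R)$.

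Put $y=W(S)/(2\lambda)$. If anything is removed, then $R\ge1$ and $y>1$, and the number of removals is at most

$$1+4R\ln y\le4R\sqrt y,$$

where we used $4\ln y\le3\sqrt y$. Lemma 4 gives $\mathbb E\,y\le1/8$ and $\mathbb E R^2\le\sum_{s\ge1}(2s-1)2^{-s}=3$. By Cauchy–Schwarz, the expected number of removals is at most $4\sqrt{3/8}<3$. ∎

**Estimating Nonlinearity.** The sum $W(A)$ has exponentially many terms, and its terms may be #P-hard to compute. It can nevertheless be estimated from sampled worlds.

**Lemma 6.** *Suppose $\sum_{T\subseteq S}1000^{|T|}I_q(T)\le B$, where $B\ge1$. For $A\subseteq S$ and $0<\eta,\zeta<1$, we can estimate $W(A)$ within $\eta$, with failure probability $\zeta$, from a number of sampled worlds that is polynomial in $N$, $B$, $1/\eta$ and $\log(1/\zeta)$.*

*Proof.* Draw $x\sim q$, and obtain $x'$ by redrawing each tuple of $A$ independently with probability $z$. For functions $g,g'$ of a single tuple $t\in A$,

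$$\mathbb E[g(x_t)g'(x'_t)]=\mathbb E[g(x_t)g'(x_t)]-zV_t\,\partial_tg\,\partial_tg'.$$

Applying this to each tuple of $A$ gives

$$\mathbb E[f(x)f(x')]=G(z),\qquad\text{where }G(z):=\sum_{T\subseteq A}(-z)^{|T|}I_q(T).$$

So $G$ can be estimated by sampling on $[0,1]$. Moreover,

$$W(A)=G(-2)-I_q(\emptyset)-2\sum_{t\in A}I_q(\{t\}).$$

The subtracted influences are means of samplable variables with values in $[0,1]$. It remains to estimate $G(-2)$.

Truncating $G$ at degree $u$ changes it by at most $\xi=B\cdot500^{-u}$ on $[-2,1]$. Estimate $G(i/u)$ within $\xi$ for $i=0,\dots,u$, interpolate, and evaluate at $-2$. At this point the Lagrange basis polynomials have total absolute value at most

$$\sum_{i=0}^u\frac{(3u)^u}{i!\,(u-i)!}=\frac{(6u)^u}{u!}\le17^u.$$

The error is therefore at most $(2\cdot17^u+1)\xi\le3B(17/500)^u$. This is below $\eta/2$ for some $u=O(1+\log(B/\eta))$, and then $1/\xi$ is polynomial in $B/\eta$. ∎

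**Algorithm 1:** $\mathit{Cleaning}((\mathcal T,p),\mathcal T_l,f_1,\dots,f_k,b,\varepsilon)$

1. Set $q:=p$ and $m:=2^{17}kb^2/\varepsilon$.
2. Let $U$ be the set of tuples of $\mathcal T_l$ that are uncertain under $q$, and let $n:=|U|$. If $n\le m$, return $q$.
3. Set $\pi:=20k/n$ and $\lambda:=32\pi^2b^2$.
4. Put each tuple of $U$ into $S$ independently with probability $\pi$.
5. Set $A:=\bigcap_j\mathit{Prune}(f_j,S)$.
6. If $|A|\ge3k$, update $q$ by Lemma 3. In either case, go to Line 2.

**Theorem 2.** *Let $f_1,\dots,f_k$ be $b$-bounded and $0<\varepsilon\le1$. With probability at least $2/3$, Algorithm 1 returns an $\varepsilon$-cleaning of size at most $2^{17}kb^2/\varepsilon$ within polynomial time. It accesses the formulas only by evaluating them on worlds.*

*Proof.* Whenever Line 3 is reached, $n>m$. Hence $k\le N$, $\pi b<1/6000$ and $\lambda\ge N^{-2}$. We first analyze an idealized run, in which any estimate that misses its tolerance is replaced by an accurate one.

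*Error.* By Lemma 5 and monotonicity, $W_j(A)\le4\lambda$ for all $j$. An update therefore moves each marginal by at most $5\lambda=64000\,k^2b^2/n^2$. The values of $n$ at the updates exceed $m$ and are at least $k$ apart. So the total movement is at most

$$64000\,k^2b^2\sum_{i\ge0}\frac1{(m+ik)^2}\le64000\,k^2b^2\cdot\frac2{km}\le\varepsilon .$$

*Progress.* By Chebyshev's inequality, $|S|\le10k$ has probability at most $1/5$. By Lemma 5 and Markov's inequality, the $k$ calls of Prune remove $7k$ or more tuples with probability at most $3/7$. Each iteration thus performs an update with probability above $1/3$, whatever happened before. There are at most $N$ updates, so with probability at least $0.9$ the run ends within $30N$ iterations. We stop it there.

*Estimates.* For each formula and each iteration,

$$\mathbb E\sum_{T\subseteq S}1000^{|T|}I_q(T)\le\sum_{\ell\ge0}(1000\pi b)^\ell\le2 .$$

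With $B=1000N^2$, the hypothesis of Lemma 6 therefore holds throughout, except with probability $0.06$. The numbers $r_t\,\partial_tf_j(q)$ are means of samplable variables in $[-1,1]$. There are polynomially many estimates, each with an inverse-polynomial tolerance. So polynomially many samples keep the remaining probability of any miss below $0.1$. Without a miss, the real run equals the idealized one. The total failure probability is at most $0.26$.

*Bit sizes.* We round the $\gamma_{jt}$ to $O(\log N)$ binary digits. By Cramer's rule, each vertex $v$ has a common denominator with polynomially many bits. An update multiplies the common denominator of $q$ by this number, so bit sizes grow only additively. ∎

Lemma 2 and Theorem 2 prove Part 1 of Theorem 1.

## 7. Extensions & Applications

### 7.1 Small Databases

Without negation, most of the certain tuples can be dropped as well.

**Corollary 1.** *Fix a negation-free program whose unfolded rules have at most $w$ relational literals, and suppose the tuples outside $\mathcal T_l$ are certain. Then there is an $\varepsilon$-cleaning in which only $s=O(k(k/\varepsilon)^w)$ tuples of $\mathcal T_l$ have nonzero probability.*

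*Proof.* Take an $\varepsilon$-cleaning of size $m=O(k/\varepsilon)$. Each $\phi_j$ is a monotone DNF of width $w$. Ignore the terms that contain a tuple of probability 0, and group the others by their set of uncertain tuples. There are at most $(m+1)^w$ groups for each $j$, and we mark one term in each.

Now set to 0 every certain tuple of $\mathcal T_l$ that lies in no marked term. As functions of the uncertain tuples, the $\phi_j$ do not change. At most $m+kw(m+1)^w$ tuples of $\mathcal T_l$ remain nonzero. ∎

### 7.2 Global Optima of the Learning Problem

The gradient method of [7] may stop at a local optimum. With few labels, the global optimum can be approximated directly.

**Corollary 2.** *In the setting of Corollary 1, fix $k$ and $\varepsilon$. Given $k$ labeled answers, tuple probabilities whose $\sqrt{\mathit{MSE}}$ is within $2\varepsilon$ of the global minimum can be found in deterministic polynomial time.*

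*Proof.* Apply Corollary 1 to an optimal solution, and round its probabilities in $\mathcal T_l$ down to multiples of $\varepsilon/s$. The rounding moves each marginal by at most another $\varepsilon$. There are $O(N^s)$ candidates of this form, and each can be evaluated exactly on at most $2^s$ worlds. We return the best one. ∎

## 8. Hard Instances

We now prove Part 2 of Theorem 1. All constants in this section depend only on $d$.

**Setup.** Put $\delta=4\varepsilon$, which is as small as we need once $c$ is small. An instance has $\lfloor k/4\rfloor$ *blocks*. Each block has its own tuples and owns four of the formulas. Any remaining formulas are repetitions, and unused certain tuples pad the database to size $N$.

Under (2), at most $k/16$ marginals move by more than $\delta$. Since $\lfloor k/4\rfloor\ge k/7$, more than half of the blocks are *accurate*, meaning that all four of their marginals move by at most $\delta$. It suffices to show that an accurate block keeps $\Omega((\log N)^{2d}/\delta)$ of its own tuples uncertain.

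### 8.1 Negation Depth Zero

A block is a copy of Example 1 with $n=\lceil1/\delta\rceil$ mentions of probability $1/n$, and each of its two answers is listed twice. For small $c$, the blocks have at most $N$ tuples in total. By (1),

$$H:=P_1/P_0+\ln P_0=\sum_t(e^{y_t}-1-y_t).$$

Under $p$ we have $P_0\in[1/4,1/e]$ and $y_t\le2/n$, so $H\le4/n\le4\delta$. In an accurate block under $q$, it follows that $P_0\in[1/5,1/2]$ and $H=O(\delta)$.

If $m$ tuples of the block are uncertain, then exactly $m$ of the $y_t$ are nonzero, and

$$H\ge\frac12\sum_ty_t^2\ge\frac{(\ln P_0)^2}{2m}\ge\frac{(\ln2)^2}{2m}.$$

Hence $m=\Omega(1/\delta)$.

### 8.2 Amplifying Small Fluctuations

Now let $d\ge1$. We build a steep function $g$ of the number $Y$ of tuples present in a block. Two answers will measure $\mathbb E\,g(Y)$ and $\mathbb E\,g(Y)^2$, and thereby force $Y$ to keep a large variance. We use two elementary facts.

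- **(F1)** For large $n$, a sum of $n$ fair bits is at least $(n+\sqrt n)/2$ with probability at least $0.15$. The same holds for being at most $(n-\sqrt n)/2$. This follows from the central limit theorem.
- **(F2)** If a random variable falls with probability at least $0.1$ into each of two sets at distance $\Delta$, its variance is at least $\Delta^2/100$. Indeed, the variance is half the mean squared difference of two independent copies.

**Random Formula.** Let $h\ge2$. We define a random formula on inputs $y\in\{0,1\}^n$. A gate of level 0 is the disjunction of a random set of inputs, each chosen independently with probability $1-e^{-2h/n}$. A gate of level $j\ge1$ is the disjunction of the negations of $M_j$ independent gates of level $j-1$. The formula is one gate of level $d$.

On an input with $s$ ones, a gate of level $j$ is false with probability $e^{-a_j(s)}$, where

$$a_0(s)=2hs/n,\qquad a_j(s)=M_j\,\psi(a_{j-1}(s)),\qquad\psi(a)=-\ln(1-e^{-a}).$$

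Let $g(s)=e^{-a_d(s)}$ for real $s\in(0,n]$, extended continuously to $s=0$. This function is monotone and has values in $[0,1]$. Put $L=h^d/n$.

**Lemma 7.** *There are constants $c_1,C_1>0$ such that, for suitable integers $M_j\le e^{3h}$,*

$$c_1L\le|g'(s)|\le C_1L\qquad\text{whenever }|s-n/2|\le c_1/L.$$

*Proof.* We have $e^{-a}\le\psi(a)\le1/(e^a-1)=|\psi'(a)|$. Choose $M_1,\dots,M_d$ in turn as the least integers with $a_j(n/2)\ge h$ for $j<d$, and $a_d(n/2)\ge1$. Then $a_j(n/2)\in[h,h+1]$ for $j<d$, $a_d(n/2)\in[1,2]$, and $M_j\le(h+1)e^{h+1}\le e^{3h}$.

For $a\ge1$, the bounds on $\psi$ give $a\le a|\psi'(a)|/\psi(a)\le2a$. Let $J$ be the largest interval around $n/2$ on which every $a_j$ stays within a factor 2 of $a_j(n/2)$. On $J$ we have $a_j\in[h/2,3h]$ for $j<d$. By the chain rule,

$$(h/2)^j\le\Big|\frac{\mathrm d\ln a_j}{\mathrm d\ln s}\Big|\le(6h)^j\qquad\text{on }J,\text{ for }0\le j\le d.$$

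So $J$ contains every $s$ with $|\ln(2s/n)|\le(\ln2)/(6h)^d$, and hence an interval of radius $\Omega(1/L)$ around $n/2$. On $J$ we also have $s\in[n/4,n]$ and $a_d\in[1/2,4]$. Therefore

$$|g'(s)|=\frac{a_de^{-a_d}}s\,\Big|\frac{\mathrm d\ln a_d}{\mathrm d\ln s}\Big|=\Theta(L).\qquad∎$$

**Lemma 8.** *Let $\delta$ be small enough, $c_2=c_1^2/1200$ and $n=\lfloor c_2h^{2d}/\delta\rfloor$. Let $Y_0$ be a sum of $n$ fair bits. Let $Y$ be a sum of $n$ independent bits such that*

$$|\mathbb E\,g(Y)^\alpha-\mathbb E\,g(Y_0)^\alpha|\le2\delta\qquad\text{for }\alpha=1,2.$$

*Then $\Omega(n)$ of the bits of $Y$ are not constant.*

*Proof.* We have $\delta/c_2\le L^2n\le2\delta/c_2$. For small $\delta$, the number $n$ is large, and the interval of Lemma 7 contains $(n\pm\sqrt n)/2$. By (F1), (F2) and the monotonicity of $g$,

$$\operatorname{Var}g(Y_0)\ge c_1^2L^2n/100\ge12\delta .$$

The hypothesis then gives $\operatorname{Var}g(Y)\ge6\delta$.

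Put $C_2=\max\{C_1,2/c_1\}$. If $|\mu-n/2|\le c_1/(2L)$, then

$$|g(s)-g(\mu)|\le C_2L\,|s-\mu|\qquad\text{for all }s\in[0,n].\tag{4}$$

Inside the interval of Lemma 7, this is the bound on $g'$. Outside it, the right-hand side is at least 1.

We claim that (4) applies to $\mu=\mathbb EY$. By the hypothesis and by (4) at $n/2$,

$$\mathbb E\,(g(Y)-g(n/2))^2\le\mathbb E\,(g(Y_0)-g(n/2))^2+6\delta=O(\delta).$$

The event $|Y-n/2|>c_1/(4L)$ implies $|g(Y)-g(n/2)|\ge c_1^2/4$, so it has probability $O(\delta)$. By Chebyshev's inequality, the event $|Y-\mathbb EY|>c_1/(4L)$ has probability $O(L^2n)=O(\delta)$. Some outcome avoids both events, which proves the claim.

If $m$ bits of $Y$ are not constant, we conclude that

$$6\delta\le\operatorname{Var}g(Y)\le C_2^2L^2\operatorname{Var}Y\le C_2^2L^2m/4 .$$

Hence $m=\Omega(\delta/L^2)=\Omega(n)$. ∎

### 8.3 Storing the Random Formula

The database will select one of a list of fixed formulas by means of $\nu$ *seed* tuples. A cleaning may change the seed probabilities too, so the list must work for all sufficiently random seeds. Call $z\in[0,1]^\nu$ *spread* if $\sum_iz_i(1-z_i)\ge\nu/100$.

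**Lemma 9.** *Let $\nu=\lceil C\ln(n/\delta)\rceil$ for a large constant $C$. For each $\sigma\in\{0,1\}^\nu$ there are an outcome $F_{\sigma,1}$ of the random formula and a disjunction $F_{\sigma,2}$ of two outcomes, such that for all spread $z$, all $y\in\{0,1\}^n$ and $\alpha=1,2$,*

$$\Big|\Pr_{\sigma\sim z}\big[F_{\sigma,\alpha}(y)\text{ is false}\big]-g(|y|)^\alpha\Big|\le\delta/2 .$$

*Proof.* Draw all outcomes independently, and fix $z$, $y$ and $\alpha$. The probability over $\sigma$ is then a weighted sum of independent indicators, with mean $g(|y|)^\alpha$. The squared weights sum to

$$\prod_i\big(1-2z_i(1-z_i)\big)\le e^{-\nu/50}.$$

By Hoeffding's inequality, a deviation above $\delta/4$ has probability at most $2\exp(-\delta^2e^{\nu/50}/8)$.

Cut $[0,1]^\nu$ into at most $(5\nu/\delta)^\nu$ cubes of side at most $\delta/(4\nu)$. Choose a spread point in each cube that has one. Moving $z$ within a cube changes any probability by at most $\delta/4$. A union bound over the chosen points, $y$ and $\alpha$ bounds the failure probability by

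$$2^{n+2}(5\nu/\delta)^\nu\exp(-\delta^2e^{\nu/50}/8),$$

which is below 1 for large $C$. ∎

**Rules.** We use the following program, which has negation depth $d$.

$$
\begin{aligned}
\mathit{Gate}_0(G)&\leftarrow \mathit{Wire}(G,I)\land \mathit{Input}(I)\\
\mathit{Gate}_j(G)&\leftarrow \mathit{Wire}(G,G')\land\neg \mathit{Gate}_{j-1}(G')\qquad(1\le j\le d)\\
\mathit{Off}(S)&\leftarrow \mathit{One}(S,I)\land\neg \mathit{Seed}(I)\\
\mathit{Off}(S)&\leftarrow \mathit{Zero}(S,I)\land \mathit{Seed}(I)\\
\mathit{Ans}(A)&\leftarrow \mathit{Pick}(A,S,G)\land\neg \mathit{Off}(S)\land \mathit{Gate}_d(G)\\
\mathit{Ans}(A)&\leftarrow \mathit{Accept}(A,S)\land\neg \mathit{Off}(S)
\end{aligned}
$$

**Database.** Set $h=(\ln N)/(6d)$, and take $n$ and $\nu$ from Lemmas 8 and 9. The set $\mathcal T_l$ consists of $\nu$ shared *Seed* tuples and $n$ *Input* tuples per block, all with probability $1/2$. All other tuples have probability 1.

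The relations *One* and *Zero* list the bits of each $\sigma\in\{0,1\}^\nu$. Thus $\neg\mathit{Off}(\sigma)$ holds exactly when the seed equals $\sigma$. The relation *Wire* stores, for each block, a copy of all formulas $F_{\sigma,\alpha}$ over the inputs of that block.

The database has $O(k\,2^\nu(\nu+ne^{3dh}))$ tuples. Here $e^{3dh}=\sqrt N$, and the other factors are polynomial in $k$, $1/\varepsilon$ and $\log N$. For small $c$ and large $N$, the total is at most $N$.

**Answers.** Each block has four answers. Two are defined through *Pick*, and state that $F_{\sigma,1}$, respectively $F_{\sigma,2}$, is true on the inputs of the block, where $\sigma$ is the seed. The other two are defined through *Accept*, and state that the seed has at least $(\nu+\sqrt\nu)/2$ ones, respectively at most $(\nu-\sqrt\nu)/2$ ones.

**Analysis.** Consider an accurate block. By (F1), its last two answers have probability at least $0.15-\delta\ge0.1$ under $q$. By (F2), the number of ones in the seed has variance at least $\nu/100$. So the seed probabilities are spread under $q$, as they are under $p$.

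Let $Y$ count the inputs of the block that are present. The seed is independent of the inputs. So under both $p$ and $q$, Lemma 9 shows that answer $\alpha\in\{1,2\}$ is false with a probability within $\delta/2$ of $\mathbb E\,g(Y)^\alpha$. Each of these two moments therefore differs by at most $2\delta$ between $p$ and $q$. By Lemma 8, the block keeps

$$\Omega(n)=\Omega\big((\log N)^{2d}/\varepsilon\big)$$

of its inputs uncertain. This completes the proof of Theorem 1. ∎

Some restriction on the formulas is necessary for any cleaning result. Applied to $N$ fair tuples, the two seed tests alone force $N/100$ tuples to stay uncertain at $\varepsilon=0.05$.

## 9. Conclusions

Keeping $k$ answer probabilities within $\varepsilon$ requires $\Theta(k(\log N)^{2d}/\varepsilon)$ uncertain tuples in the worst case. Joins and projections affect only the constant, while each level of negation costs a factor of $\log^2N$. The guarantee concerns the listed answers only, and other marginals may change arbitrarily. We have neither optimized the constants nor implemented the algorithm. Natural next questions are a practical version of the rounding step, bounds for relative error, and bounds for PDBs with mutually exclusive tuples.
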